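# The Price of Prefix-Optimality for Max-Cover in Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordering of a family of sets is *prefix-optimal* if, for every $k$, its first $k$ sets approximately solve Max-$k$-Cover. Greedy has this property at no cost in approximation, and so does the Map-Reduce algorithm of Chierichetti, Kumar, and Tomkins, which makes polylogarithmically many passes. We show that with any fixed number of passes the property has a cost, and we bound that cost from both sides.

Consider $p$ read-only passes over an adversarially ordered stream of sets, with memory near-linear in the size of the universe. For a single $k$, any ratio below $\beta_p=1-(1+1/p)^{-p}$ is known to be achievable. Let $\rho_p$ be the supremum of the ratios that one ordering can achieve, in expectation, for every $k$. We prove that $\rho_p<\beta_p$ for every $p$, and that $\beta_p-\rho_p=2^{-\Theta(p)}$. For one pass our algorithm and our lower bound match exactly: $\rho_1$ is the infimum of an explicit family of concave programs, and $0.46\le\rho_1<0.49$. The lower bounds hold even for polynomial memory and unlimited computation.

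**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms.** Algorithms, Theory

**Keywords.** Maximum cover, Prefix-optimality, Streaming, Lower bounds

## 1. INTRODUCTION

Suppose an analyst scans a large log to rank web hosts by the users they reach. One colleague will take the top hundred hosts from the ranking, and another the top ten thousand. The log can be read only a few times. Can one ranking serve both colleagues as well as two separate computations would?

With enough passes, the worst-case guarantees are the same. Every prefix of the Greedy ordering is a $(1-1/e)$-approximation for its own length. Chierichetti, Kumar, and Tomkins [8] named this property *prefix-optimality*, and they designed their algorithm MrGreedy to retain it, up to $\epsilon$, in polylogarithmically many passes. If only one value of $k$ matters, far fewer passes suffice: $p$ passes come arbitrarily close to the ratio

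$$\beta_p=1-(1+1/p)^{-p},$$

which equals $1/2$ for one pass and tends to $1-1/e$ [2, 14]. We ask how far the number of passes in [8] can be cut if prefix-optimality is to be kept.

**Our contributions.** We consider adversarially ordered streams of $m$ subsets of an $n$-element universe. Let $\rho_p$ be the supremum of the ratios that a $p$-pass algorithm with $n\cdot\mathrm{polylog}(nm)$ bits can guarantee, in expectation, for every prefix. We prove three results.

- *Prefix-optimality always has a price.* For every $p$ we have $\rho_p\le\beta_p-2^{-5p-8}$. Exceeding this bound by a constant is impossible with $o(m^{1/p})$ bits, even when $n=O(\log m)$.
- *The price is exponentially small.* For absolute constants $c,C>0$, we have $\rho_p\ge\beta_p-Ce^{-cp}$. For large $p$, a prefix-optimal algorithm therefore needs exactly one extra pass to match $\beta_p$. The ratio $1-1/e-\epsilon$ of MrGreedy takes $1/(2e\epsilon)+O(1)$ passes.
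- *The one-pass threshold has an exact description.* We give a variational formula for $\rho_1$ and show that $0.46\le\rho_1<0.49$.

The algorithm runs in polynomial time for fixed $p$ and fixed accuracy. Besides its guarantee in expectation, with probability close to one it serves all prefixes beyond a constant length simultaneously.

All three results have the same source. In $p$ passes one can find a fractional solution that covers the elements as evenly as an average of $p$ independent exponential variables would. On our hard instances one can do no better. Some elements are then covered many times over, and an adversary can place the optimum for a small $k$ among exactly those elements. The sets bought for the short prefix are nearly useless for the long one. Heavily over-covered elements make up a $2^{-\Theta(p)}$ fraction of the universe, which explains the size of the gap.

**Organization of the paper.** Section 2 defines the model and two concave programs, and Section 3 reviews earlier work. Section 4 shows that one program limits every algorithm. Section 5 gives an algorithm that attains the other. Section 6 estimates both programs and derives the main theorems. Section 7 concludes.

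## 2. PRELIMINARIES

### 2.1 Prefix-optimal Max-Cover

The input is a family of $m$ subsets, not all empty, of a universe $X$ of size $n$. Let $\mathrm{opt}_k$ be the largest number of elements covered by at most $k$ sets. By averaging, $\mathrm{opt}_{k'}\ge(k'/k)\,\mathrm{opt}_k$ for $k'\le k$. For a list $\mathcal C$ of sets, let $\mathrm{cov}_k(\mathcal C)$ be the number of elements covered by its first $k$ entries.

**Definition 1.** *An algorithm is* $\rho$-prefix-optimal *if its output satisfies $\mathbb E\,\mathrm{cov}_k(\mathcal C)\ge\rho\cdot\mathrm{opt}_k$ for every input and every $k$.*

### 2.2 The streaming model

We use the set-streaming model [15, 7]. The sets arrive one at a time, each with a name of $O(\log m)$ bits. Their order is adversarial and is the same in every pass. After $p$ passes the algorithm outputs a list of names. A name that is not in the stream covers nothing.

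**Definition 2.** *$\rho_p$ is the supremum of all $\rho$ for which there is a $\rho$-prefix-optimal $p$-pass algorithm using $n\cdot\mathrm{polylog}(nm)$ bits.*

All our bounds remain valid if $\mathrm{poly}(n,\log m)$ bits are allowed.

### 2.3 Profiles and plans

Write $z_+=\max(z,0)$ and $\ln_+z=(\ln z)_+$. Let $L_1,\dots,L_p$ be independent exponential variables of mean 1, and let $\Gamma$ be their average. Put

$$\varphi(z)=\mathbb E[1-e^{-z\Gamma}]=1-(1+z/p)^{-p}.$$

Then $\varphi(1)=\beta_p$, and $\mu_p:=\varphi'(1)=(1+1/p)^{-p-1}\ge1/4$. Define $Q$ by $\Pr[\Gamma>Q(w)]=w$ for $0<w<1$, and $Q(w)=0$ for $w\ge1$. This function is continuous and nonincreasing, and it tends to infinity as $w\to0$.

A *profile* $P$ consists of integers $0<k_1<\dots<k_r$ and reals $0<v_1\le\dots\le v_r$. It records that $k_j$ sets can cover $v_j$ elements. Let $a_j=\ln(v_r/v_j)$ and

$$Y_{j1}=(L_1-a_j)_+,\qquad Y_{ji}=\mathbf 1[L_1\ge a_j]\,L_i\quad(2\le i\le p).$$

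We associate two concave functions with $P$:

$$F^-(x)=\int_0^\infty\Big(1-e^{-\sum_jx_jQ(u/v_j)}\Big)\,du\qquad(x\in\mathbb R_+^r),$$

$$F^+(x)=v_r\,\mathbb E\Big[1-e^{-\sum_{j,i}x_{ji}Y_{ji}}\Big]\qquad(x\in\mathbb R_+^{r\times p}).$$

The *cost* of $x$ is $\sum_jk_jx_j$ in the first case and $\sum_{j,i}k_jx_{ji}$ in the second.

**Definition 3.** *A* plan *is a coordinatewise nondecreasing sequence $x^1\le\dots\le x^r$ in which $x^l$ has cost at most $k_l$. We set*

$$\mathrm{val}_p^\pm(P)=\max_{\text{plans}}\ \min_l\ F^\pm(x^l)/v_l.$$

Both values are unchanged when all the $v_j$ are scaled by a common factor. For $p=1$ we have $Q(w)=\ln_+(1/w)$, and the substitution $u=v_re^{-L_1}$ shows that $F^+=F^-$. Hence

$$\mathrm{val}_1^+(P)=\mathrm{val}_1^-(P).\tag{1}$$

## 3. RELATED WORK

Two lines of work meet in this problem.

**Orderings that serve every $k$.** After [8], Blelloch, Peng, and Tangwongsan [5] gave a linear-work parallel approximation of Greedy. Lowering a threshold geometrically, as in Cormode, Karloff, and Wirth [9], gives a prefix-optimal $(1-1/e-\epsilon)$-approximation in $O(\epsilon^{-1}\log n)$ passes.

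Without resource limits the subject is known as incremental maximization [3]. Bienkowski et al. [4] recently obtained the ratio $1/1.373$ for monotone submodular functions, without requiring efficient computation. One can solve each $k$ separately in a stream and then order the stored sets. For one pass, multiplying the guarantees gives about $0.316$ with Greedy and about $0.364$ with [4]. We know of no earlier streaming lower bound that exploits prefix-optimality.

**Streaming with one value of $k$.** Badanidiyuru et al. [2] achieve $1/2-\epsilon$ in one pass, and Norouzi-Fard et al. [14] achieve $\beta_p-\epsilon$ in $p$ passes. McGregor and Vu [13] show that constantly many passes with small memory cannot beat $1-1/e$. Feldman et al. [10] show that one pass cannot beat $1/2$, even for coverage. A recent preprint [16] proves that $\Omega(1/\epsilon)$ passes are needed for $1-1/e-\epsilon$, for general submodular functions with polynomially many value queries and limited memory. Our bounds for orderings lie strictly below $\beta_p$, so no lower bound for a single $k$ can imply them.

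We borrow several ideas. Hiding each optimal set among indistinguishable decoys follows [10]. Recursive set systems appear in [1, 7], and the use of tree pointer jumping [6] for covering problems is due to Chakrabarti and Wirth [7]. Trying many thresholds in parallel comes from [2]. Optimizing an auxiliary potential is in the spirit of Filmus and Ward [11]. Lemma 9 is a form of the classical extremality of comonotone sums.

## 4. THE LOWER BOUND

In this section we turn a profile $P$ into a distribution of streams on which no small-memory algorithm beats $\mathrm{val}_p^+(P)$. Scale $P$ so that $v_r=1$. We use a small constant $\theta>0$, a large constant integer $T$, and an integer $N\to\infty$. Let $K_j=T^pk_j$.

### 4.1 The instance

Take a tree of depth $p$ in which the edges leaving each internal node are indexed by $(t,c)\in[T]\times[N]$. We call $t$ the *time* of the edge. For each internal node $\nu$ and each time $t$, choose a *pointer* $c\in[N]$ and declare the edge $(t,c)$ at $\nu$ *true*. All other edges are *false*. Give each leaf a *label* in $[N]$. All pointers and labels are independent and uniform.

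A *random element* consists of the following independent data, which do not depend on the pointers or labels:

- at each internal node $\nu$, a uniform *birth time* $b(\nu)\in[T]$;
- on each edge, a *mark*, present with probability $\theta$;
- at each leaf and for each $j\in[r]$, a uniform *$j$-color* in $[k_j]$.

The element *crosses* the edge $(t,c)$ at $\nu$ if three conditions hold: $b(\nu)\le t$, the edge is marked, and no true edge at $\nu$ with time in $[b(\nu),t)$ is marked. A given edge is crossed with probability

$$\frac1T\sum_{b=1}^t(1-\theta)^{t-b}\,\theta\le\frac1T.\tag{2}$$

There is one set for each leaf $(t_1,c_1,\dots,t_p,c_p)$, each *type* $j\in[r]$, and each $h\in[k_j]$. It contains the elements that cross every edge on the path to the leaf, satisfy $\theta(t_1-b(\mathrm{root}))\ge a_j$, and have $j$-color $h$ at the leaf. Its name consists of the leaf, $j$, $h$, and the label of the leaf. The sets arrive in lexicographic order of $(t_1,\dots,t_p)$, with ties broken in a fixed way that ignores labels. There are $m=\Theta(N^p)$ of them.

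A set is *special* if every edge of its path is true, so there are $K_j$ special sets of type $j$. Any other set is a *decoy*. The *depth* of a decoy is the position $i\in[p]$ of its first false edge.

### 4.2 Analysis

We first compare what special sets and decoys can cover.

**Lemma 4.** *Let $\eta>0$. If $\theta$ is small enough and then $T$ is large enough, the following hold for every $N$ and every choice of pointers.*

*(i) The special sets of type $j$ cover a random element with probability at least $v_j-\eta$.*

*(ii) A family of at most $K_r$ decoys, of which $x_{ji}K_j$ have type $j$ and depth $i$, covers a random element with probability at most $F^+(x)+\eta$.*

*Proof.* Follow the element down the tree. At the $i$th node visited, let $b_i$ be its birth time, let $d_i\ge b_i$ be the first time whose true edge is marked, and move along that edge. For times beyond $T$ use additional independent marks. If $d_i>T$, generate the remaining pairs $(b_{i'},d_{i'})$ afresh by the same rule.

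The variables $b_i$ and $G_i=d_i-b_i$ are all independent. Each $b_i$ is uniform, each $G_i$ is geometric, and $\theta G_i\to L_i$ in distribution as $\theta\to0$.

If every $d_i\le T$ and $\theta G_1\ge a_j$, then a special set of type $j$ contains the element. We have $\Pr[d_i>T]\le\mathbb E[G_i]/T\le1/(\theta T)$ and $\Pr[\theta G_1\ge a_j]\to v_j$. This proves (i).

For (ii), let $\mathcal F$ comprise the birth times and true-edge marks at all nodes reachable by true edges, together with the additional randomness above. Let $S$ be a decoy of type $j$ and depth $i$, with times $t_1,\dots,t_p$ and first false edge $e$. The element lies in $S$ exactly when $e$ is marked and two events $A_S$ and $B_S$ occur. The event $A_S$ is determined by $\mathcal F$ and says that

$$d_{i'}=t_{i'}\ \ (i'<i),\qquad b_i\le t_i\le d_i,\qquad\theta(t_1-b_1)\ge a_j.$$

The event $B_S$ says that the element crosses the remaining edges and has the right color. It depends only on data below $e$, and (2) gives $\Pr[B_S]\le T^{i-p}/k_j$.

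Group the decoys by their first false edge. Given $\mathcal F$, different groups cover the element independently. A group does so with probability at most $\theta$, and also at most the sum of $\theta\mathbf 1_{A_S}\Pr[B_S]$ over its members. Since $1-w\ge e^{-w/(1-\theta)}$ for $0\le w\le\theta$,

$$\Pr[\text{uncovered}\mid\mathcal F]\ge\exp\Big(-\frac1{1-\theta}\sum_S\theta\,\mathbf 1_{A_S}\Pr[B_S]\Big).$$

Now condition only on $G=(G_1,\dots,G_p)$. The event $A_S$ fixes $b_{i'}$ for each $i'<i$. If $i\ge2$, it also requires $\theta G_1\ge a_j$ and leaves at most $G_i+1$ values for $b_i$. If $i=1$, it leaves at most $(G_1-a_j/\theta)_++1$ values for $b_1$. Let $Y'_{ji}$ be $Y_{ji}$ with $\theta G$ in place of $L$. In both cases

$$\theta\Pr[A_S\mid G]\Pr[B_S]\le(Y'_{ji}+\theta)/K_j.$$

By Jensen's inequality, the element is covered with probability at most

$$1-\mathbb E\exp\Big(-\frac1{1-\theta}\sum_{j,i}x_{ji}(Y'_{ji}+\theta)\Big).$$

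This tends to $F^+(x)$ as $\theta\to0$. The convergence is uniform, because these functions of $x$ are uniformly Lipschitz and $x$ ranges over the bounded set of vectors of cost at most $k_r$. □

Next we show that special sets are hard to name. We need a small-success version of the tree pointer jumping bound of [6], and we include a proof.

**Lemma 5.** *Players $1,\dots,p+1$ hold independent uniform functions $f_i:[N]^{i-1}\to[N]$. Let $c_i=f_i(c_1,\dots,c_{i-1})$. In each of $p$ rounds of a deterministic protocol, the players broadcast $s$ bits each, in the order $p+1,p,\dots,1$. Then a list of $K$ values computed from the transcript contains $c_{p+1}$ with probability at most $K/N+3^p\sqrt{ps/N}$.*

*Proof.* Let $V_i$ consist of the first $i$ rounds and $c_1,\dots,c_i$. Let $W_i$ be the restriction of $f_{i+1},\dots,f_{p+1}$ to arguments that begin with $(c_1,\dots,c_i)$. Let $\delta_i$ be the expected total variation distance from uniform of $W_i$ given $V_i$. Then $\delta_0=0$ and $W_p=c_{p+1}$. It suffices to prove that $\delta_{i+1}\le3\delta_i+\sqrt{ps/N}$ for $i<p$.

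Fix a value of $V_i$, and let $\delta$ be the corresponding distance. The variable $W_i$ consists of $c_{i+1}$ and $N$ blocks $W_{i,c}$, one for each next argument $c$. The blocks are held by players $i+2,\dots,p+1$, and $W_{i+1}=W_{i,c_{i+1}}$. Let $M$ be the messages of these players in round $i+1$, at most $ps$ bits in all. Let $\gamma_c$ be the expected distance from uniform of $W_{i,c}$ given $M$.

Suppose first that $W_i$ were uniform, with the same conditional law of $M$ given $W_i$. Then $\sum_cI(W_{i,c};M)\le ps$, and by Pinsker's inequality the average of the $\gamma_c$ would be at most $\sqrt{ps/N}$. Restoring the actual law of $W_i$ moves the laws of $(W_{i,c},M)$ and of $M$ by at most $\delta$ each. So the actual average is at most $2\delta+\sqrt{ps/N}$.

Fixing a partial transcript and an initial segment of $c_1,c_2,\dots$ imposes a separate condition on each $f_{i'}$. The functions therefore remain independent given $V_i$, and also given $(V_i,M)$. It follows that $c_{i+1}$ is independent of $M$ and the blocks, and that the rest of round $i+1$ reveals nothing more about the blocks. The expected distance for $W_{i+1}$ is thus $\sum_c\Pr[c_{i+1}=c]\,\gamma_c$. Since $c_{i+1}$ is $\delta$-close to uniform, this is at most $3\delta+\sqrt{ps/N}$. Averaging over $V_i$ completes the proof. □

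Lemmas 4 and 5 together give the lower bound.

**Theorem 6.** *Fix $p$, a profile $P$, and $\epsilon>0$. No $p$-pass algorithm with $o(m^{1/p})$ bits is $(\mathrm{val}_p^+(P)+\epsilon)$-prefix-optimal. This holds even on inputs with $n=O(\log m)$, and even if the guarantee is required only for $k$ above an arbitrary constant.*

*Proof.* Take $\eta$ much smaller than $\epsilon v_1$. Choose $\theta$ and $T$ by Lemma 4, with $T$ large enough that $K_1$ exceeds the given constant.

Let the universe consist of $n=O(K_r\eta^{-2}\log m)$ independent random elements. Fix the pointers. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every family of at most $K_r$ sets covers a fraction of the universe within $\eta$ of its covering probability. Hence we can fix one universe that is accurate in this sense for a $1-o(1)$ fraction of the pointer choices.

Fix the coins of the algorithm and a time vector $t=(t_1,\dots,t_p)$. For $i\le p$, let $f_i(c_1,\dots,c_{i-1})$ be the pointer for time $t_i$ at the node $(t_1,c_1,\dots,t_{i-1},c_{i-1})$. Let $f_{p+1}$ give the labels of the leaves with time vector $t$. Fix all other pointers and labels.

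Whether an element crosses an edge depends only on the pointers for *earlier* times at the same node. So for $i\le p$, the function $f_i$ affects only the sets whose time vector begins with $(t_1,\dots,t_{i-1},t')$ for some $t'>t_i$. The function $f_{p+1}$ affects only the sets with time vector $t$. The stream therefore splits into consecutive, possibly empty, segments determined by $f_{p+1},f_p,\dots,f_1$ respectively.

The players of Lemma 5 can thus simulate the algorithm by broadcasting its memory. Naming a special set with time vector $t$ requires the label $c_{p+1}$, and the memory has $o(N)$ bits. By a union bound over the $T^p$ time vectors, the first $K_r$ names include a special set with probability $o(1)$.

Call a run *good* if the universe is accurate and the first $K_r$ names include no special set. In a good run, let $x^l_{ji}K_j$ count the decoys of type $j$ and depth $i$ among the first $K_l$ names. In other runs let $x^l=0$. Then $(x^l)$ is always a plan, and in a good run

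$$\frac{\mathrm{cov}_{K_l}(\mathcal C)}{\mathrm{opt}_{K_l}}\le\frac{F^+(x^l)+2\eta}{v_l-2\eta}\le\frac{F^+(x^l)}{v_l}+\frac\epsilon2.\tag{3}$$

The expectations $(\mathbb Ex^l)$ also form a plan, and $F^+$ is concave. So for some $l$ the expected ratio is at most $\mathrm{val}_p^+(P)+\epsilon/2+o(1)$. □

## 5. THE ALGORITHM

In this section we show that $\inf_P\mathrm{val}_p^-(P)$ can be approached. The passes collect one evenly spread fractional solution for each scale of $k$, and the ordering is assembled afterwards. Resource bounds treat $p$ and $\epsilon$ as constants, and a word has $O(\log(nm))$ bits. We assume that $\epsilon$ is small and that $1/\epsilon$ is an integer.

### 5.1 Collecting fractional solutions

A *fractional solution* $y$ assigns nonnegative weights to sets. Its *mass* is $\sum_Sy_S$, and the *load* of an element $u$ is $\ell_y(u)=\sum_{S\ni u}y_S$.

Let $\psi$ be a fixed concave, nondecreasing, piecewise linear function that is constant beyond some point $B$, with $\psi(0)=0$ and $\mathbb E\psi(\Gamma)=1$. Define $U_0=\psi$ and $U_i(z)=\mathbb E\,U_{i-1}(z+L_i/p)$. Each $U_i$ is concave, nondecreasing, and constant beyond $B$. Differentiating $U_i(z)=pe^{pz}\int_z^\infty U_{i-1}(w)e^{-pw}dw$ gives

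$$U_i'=p\,(U_i-U_{i-1})\qquad(1\le i\le p).\tag{4}$$

In particular $U_i'$ is Lipschitz, so we can fix a rational $\xi>0$ with $U_i'(z)-U_i'(z+\xi)\le\epsilon$ for all $z$ and all $i\ge1$. Define the potentials

$$\Phi_i(y)=\sum_{u\in X}\big(U_i(\ell_y(u))-U_i(0)\big).$$

The *thresholds* are the numbers $(\epsilon/k)(1+\epsilon)^j$ for $j=0,1,\dots$, up to the first one that exceeds $n\psi'(0)$.

**Algorithm 1.** The Spread algorithm, for a function $\psi$ and a budget $k\le n$.

```
y ← 0
for i = p downto 1 do                                (one pass)
    for every threshold τ, in parallel do
        y^τ ← y
        for each arriving set S do
            while adding weight ξ to S raises Φ_i(y^τ) by at least ξτ do
                add weight ξ to S in y^τ
        M_τ ← the mass added to y^τ in this pass
    τ ← the smallest threshold with M_τ ≤ k/p
    if τ = ε/k then y ← y^τ
    else y ← the convex combination of y^τ and y^(τ/(1+ε))
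             whose added mass is exactly k/p
return y
```

The largest threshold accepts nothing, so $\tau$ is well defined.

**Lemma 7.** *Spread uses $O(n\log n)$ words. It returns a solution $y$ of mass at most $k$, with $O(n)$ nonzero weights, such that $\sum_u\psi(\ell_y(u))\ge(1-3\epsilon)\,\mathrm{opt}_k$.*

*Proof.* Every addition raises by $\xi$ the load of some element whose load is below $B$. Each of the $O(\log n)$ parallel runs therefore makes $O(n)$ additions per pass. A run stores only names, weights, and loads. The mass of $y$ grows by at most $k/p$ per pass.

Consider the pass with index $i$, starting from $y$. By the acceptance rule, $\Phi_i(y^\tau)\ge\Phi_i(y)+\tau M_\tau$. Loads only increase, so at the end of the pass every set $S$ satisfies $\sum_{u\in S}U_i'(\ell_{y^\tau}(u)+\xi)\le\tau$. If $O$ is the union of an optimal $k$-cover, it follows that

$$\sum_{u\in O}U_i'(\ell_{y^\tau}(u))\le k\tau+\epsilon\,\mathrm{opt}_k.$$

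By (4),

$$\Phi_{i-1}(y^\tau)-\Phi_i(y^\tau)=\frac1p\sum_u\big(U_i'(0)-U_i'(\ell_{y^\tau}(u))\big),$$

and every term of this sum is nonnegative. Keeping only the terms with $u\in O$, and writing $g_i=(U_i'(0)-\epsilon)\,\mathrm{opt}_k$, we obtain

$$\Phi_{i-1}(y^\tau)\ge\Phi_i(y)+\tau M_\tau+(g_i-k\tau)_+/p.$$

Let $y'$ be the solution kept at the end of the pass. If the selected threshold is $\epsilon/k$, then $\Phi_{i-1}(y')-\Phi_i(y)\ge(g_i-\epsilon)/p$. Otherwise, by concavity of $\Phi_{i-1}$,

$$\Phi_{i-1}(y')-\Phi_i(y)\ge\frac{k\tau}{(1+\epsilon)p}+\frac{(g_i-k\tau)_+}p\ge\frac{(g_i)_+}{(1+\epsilon)p}.$$

In both cases the difference is at least $\big((1-\epsilon)U_i'(0)-2\epsilon\big)\mathrm{opt}_k/p$. Now sum over the passes. We have $\Phi_p(0)=0$, and (4) gives $\sum_iU_i'(0)/p=U_p(0)-U_0(0)=1$. Hence the final solution has $\Phi_0(y)\ge(1-3\epsilon)\,\mathrm{opt}_k$. □

All weights and loads are rationals of $O(\log n)$ bits. Evaluating the potentials to $O(\log n)$ bits perturbs each threshold by a factor of at most $1\pm\epsilon$, which affects only the constant 3.

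We now serve all concave functions at once. Say that $y$ *supports* $v$ if

$$\sum_u\min(\ell_y(u),s)\ge v\cdot\mathbb E\min(\Gamma,s)\qquad\text{for all }s\ge0.$$

**Lemma 8.** *With $p$ passes and $O(n\log n)$ words, one can compute a number $v\ge(1-O(\epsilon))\,\mathrm{opt}_k$ and a solution that supports $v$, has mass at most $k$, and has $O(n)$ nonzero weights.*

*Proof.* Let $s_1=\epsilon,s_2,\dots,s_g$ be a geometric sequence of ratio $1+\epsilon$ with $s_g\ge1/\epsilon$. Put $\psi_a(z)=\min(z,s_a)/\mathbb E\min(\Gamma,s_a)$. The ratios $\psi_a/\psi_{a'}$ are bounded. So there is a finite collection of convex combinations of the $\psi_a$ such that every convex combination is pointwise at least $1-\epsilon$ times a member of the collection. Run Spread in parallel for all members.

For every probability vector $\omega$, some returned solution $y$ satisfies

$$\sum_a\omega_a\sum_u\psi_a(\ell_y(u))\ge(1-O(\epsilon))\,\mathrm{opt}_k.$$

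By the minimax theorem and concavity, some convex combination $\bar y$ of the returned solutions has

$$v':=\min_a\sum_u\psi_a(\ell_{\bar y}(u))\ge(1-O(\epsilon))\,\mathrm{opt}_k.$$

A linear program of constant size finds it. We claim that $\bar y$ supports $(1-\epsilon)v'$. There are three ranges of $s$.

- If $s_a\le s\le s_{a+1}$, use $\mathbb E\min(\Gamma,s)\le(1+\epsilon)\,\mathbb E\min(\Gamma,s_a)$.
- If $s>s_g$, use $\mathbb E\min(\Gamma,s_g)\ge1-\mathbb E[\Gamma^2]/(4s_g)\ge1-\epsilon$.
- If $s<\epsilon$, use $\min(z,s)\ge(s/\epsilon)\min(z,\epsilon)$ and $\mathbb E\min(\Gamma,\epsilon)\ge\mathbb E\min(L_1,\epsilon)\ge\epsilon(1-\epsilon)$. □

### 5.2 Building the ordering

Solutions for different budgets may overlap in any way. The next lemma shows that $F^-$ accounts for the worst possible overlap.

**Lemma 9.** *If $y_j$ supports $v_j$ for each $j$, and $y=\sum_jx_jy_j$ with $x\ge0$, then $\sum_u(1-e^{-\ell_y(u)})\ge F^-(x)$.*

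*Proof.* Assume $x\ne0$ and fix $s>0$. Choose $u_0$ with $\sum_jx_jQ(u_0/v_j)=s$, and put $s_j=Q(u_0/v_j)$. Pointwise, $\min(\ell_y,s)\ge\sum_jx_j\min(\ell_{y_j},s_j)$. Therefore

$$\sum_u\min(\ell_y(u),s)\ge\sum_jx_j\int_0^\infty\min\big(Q(u/v_j),s_j\big)\,du=\int_0^\infty\min\Big(\sum_jx_jQ(u/v_j),\,s\Big)du.$$

The equality holds because every minimum switches arguments at the same point $u_0$. Finally, integrate over $s$ using $1-e^{-z}=\int_0^\infty\min(z,s)e^{-s}ds$. □

**Theorem 10.** *Let $\sigma_p=\inf_P\mathrm{val}_p^-(P)$. For fixed $p$ and $\epsilon$, there is a polynomial-time $p$-pass algorithm with $O(n\log^2n)$ words that is $(\sigma_p-O(\epsilon))$-prefix-optimal. Moreover, with probability at least $1-\epsilon$, it achieves ratio $\sigma_p-O(\epsilon)$ simultaneously for all $k\ge k_0$, where $k_0=O(\epsilon^{-4}\log(1/\epsilon))$.*

*Proof.* Choose $r=O(\log n)$ budgets $1=k_1<\dots<k_r=n$ such that every integer $k\le n$ lies in some $[k_l,(1+\epsilon)k_l]$. Apply Lemma 8 to all budgets in parallel, obtaining $y_l$ and $v_l$. By reusing earlier solutions when they are better, we may assume that the $v_l$ are nondecreasing. Solve the concave program of this profile to accuracy $\epsilon$. It has polylogarithmic size and yields a plan $(x^l)$.

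The solutions $y^l=\sum_jx^l_jy_j$ increase with $l$, and $y^l$ has mass at most $k_l$. Lay the increments $y^1,y^2-y^1,\dots$ consecutively along $[0,n]$, giving each set an interval whose length is its weight. For $i=1,\dots,n$, independently pick a uniform point of $[i-1,i]$ and list the set found there, or a blank if there is none.

The first $k_l$ samples miss an element $u$ with probability at most $e^{-\ell_{y^l}(u)}$. By Lemma 9, their expected coverage is at least $(\sigma_p-\epsilon)v_l$. The choice of budgets extends this to every $k$, with a further loss of $O(\epsilon)$.

For the simultaneous guarantee, we limit the influence of each sample. During the first pass build, for each $\tau=1,2,4,\dots$, a list $\mathcal B_\tau$ that accepts a set whenever it adds at least $\tau$ new elements to that list. Concatenate these lists in decreasing order of $\tau$, and interleave the result with the samples, giving it every $(1/\epsilon)$th position. This costs a factor of at most $1-\epsilon$ in the bound above.

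Fix $k\ge2/\epsilon$, and let $\tau\ge1$ be the least power of two with $\tau\ge4\,\mathrm{opt}_k/(\epsilon k)$. For $\tau'\ge\tau$ we have $\tau'\min(k,|\mathcal B_{\tau'}|)\le\mathrm{opt}_k$, so $|\mathcal B_{\tau'}|\le\mathrm{opt}_k/\tau'$. These lists have at most $\epsilon k/2$ entries in total, so $\mathcal B_\tau$ lies within the first $k$ positions.

Every set has at most $\tau-1\le8\,\mathrm{opt}_k/(\epsilon k)$ elements not covered by $\mathcal B_\tau$. By the bounded differences inequality [12], $\mathrm{cov}_k$ falls more than $\epsilon\,\mathrm{opt}_k$ below its mean with probability at most $e^{-\epsilon^4k/32}$. These probabilities sum to at most $\epsilon$ over $k\ge k_0$. Deleting blanks and repetitions from the list can only help. □

## 6. THE PRICE OF PREFIX-OPTIMALITY

Theorems 6 and 10 give

$$\inf_P\mathrm{val}_p^-(P)\ \le\ \rho_p\ \le\ \inf_P\mathrm{val}_p^+(P).\tag{5}$$

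In this section we estimate the two sides.

### 6.1 Two hard profiles

Two budgets already force the ratio below $\beta_p$.

**Lemma 11.** *For every $p$, some profile has $\mathrm{val}_p^+(P)\le\beta_p-2^{-5p-8}$.*

*Proof.* Let $\delta=32^{-p}$, and take $(k_1,v_1)=(1,\delta)$ and $(k_2,v_2)=(4/\delta,1)$. Consider a plan of value at least $3/8$, since any other plan already satisfies the bound. Write $X_j^l=\sum_ix^l_{ji}$.

Since $\mathbb EY_{ji}=v_j$, we have

$$3\delta/8\le F^+(x^1)\le\delta X_1^1+X_2^1\le\delta X_1^1+\delta/4.$$

Hence $X_1^2\ge X_1^1\ge1/8$.

For the second budget use the tangent inequality $1-e^{-z}\le1-e^{-\Gamma}+e^{-\Gamma}(z-\Gamma)$. By symmetry, $\mathbb E[e^{-\Gamma}Y_{2i}]=\mathbb E[e^{-\Gamma}\Gamma]=\mu_p$. Whenever $Y_{1i}>0$ we have $e^{-\Gamma}\le\delta^{1/p}=1/32$, so $\mathbb E[e^{-\Gamma}Y_{1i}]\le\delta/32$. The cost constraint gives $X_2^2\le1-\delta X_1^2/4$. Therefore

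$$F^+(x^2)\le\beta_p+\mu_p(X_2^2-1)+\frac{\delta X_1^2}{32}\le\beta_p-\frac{\delta X_1^2}{32}\le\beta_p-\frac{\delta}{256}.\qquad\square$$

For one pass, a geometric profile gives a larger gap.

**Lemma 12.** *For $k_j=6^j$, $v_j=(5/2)^j$, and $r$ large, $\mathrm{val}_1^-(P)<0.49$.*

*Proof.* Let $\delta=2/5$ and $q(u)=\min(1,u)^{0.8}\min(1,u/\delta)^{0.8}$. Apply the inequality $1-e^{-z}\le1-q+q\ln q+qz$ with $q=q(u/v_l)$ and integrate. This gives

$$F^-(x^l)/v_l\le A+\sum_jm_{j-l}\,x^l_j,$$

where $A=\int_0^1(1-q+q\ln q)\,du$ and $m_d=\int_0^\infty q(u)\ln_+(\delta^{-d}/u)\,du$. Put $\gamma=1/1.8-1/2.6$. Direct integration yields

$$\begin{aligned}
I&:=\textstyle\int_0^1q=1/1.8-\delta^{1.8}\gamma=0.522704\ldots,\\
m_0&=1.8^{-2}-\delta^{1.8}\big(\gamma\ln2.5+1.8^{-2}-2.6^{-2}\big)<0.24766,\\
m_{-d}&=\delta^{2.6d-0.8}/2.6^2\quad(d\ge1),\qquad m_{-1}<0.02843,\quad m_{-2}<0.00263,\\
m_1&=m_0+1.5-(1-I)\ln2.5<1.32,\qquad m_d\le2.5^d\quad(d\ge2),\\
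A&=1-I-0.8\,(m_0+m_{-1})<0.25644.
\end{aligned}$$

Let $e_d=m_d-0.2335\cdot6^d$. These values show that $e_d<0$ for $d\ne0$, that $e_0<1$, and that $e_0+e_{-1}+e_{-2}<0$. The cost constraint $\sum_j6^{j-l}x_j^l\le1$ gives

$$F^-(x^l)/v_l\le0.48994+\sum_je_{j-l}\,x^l_j.$$

Average this over $l$. For $j\le r-2$, monotonicity of the plan gives $\sum_le_{j-l}x_j^l\le(e_0+e_{-1}+e_{-2})x_j^j\le0$. Each of the other two indices contributes at most 1, because $x_j^j\le1$. So the plan has value at most $0.48994+2/r$. □

### 6.2 Plans for an arbitrary profile

We now construct good plans for $F^-$. For $x\in\mathbb R_+^r$, define its *height* to be $z(u)=\sum_{j:v_j>u}x_j$.

Take the lower convex hull of $(0,0)$ and the points $(v_j,k_j)$, and let $\kappa(u)$ be its slope at $u\in(0,v_r)$. This is a positive nondecreasing step function. Cut $(0,v_r)$ into *blocks* at any subset of the hull vertices, and let $\bar\kappa(u)$ be the average of $\kappa$ on the block containing $u$. Given $\alpha>0$, define for $t>0$

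$$z_t(u)=\alpha\ln_+\big(t/\bar\kappa(u)\big)\quad(u<v_r),\qquad z_t(u)=0\quad(u\ge v_r).$$

The downward jumps of $z_t$ occur at hull vertices, and they define a vector $x(t)$ of height $z_t$. Each jump is nondecreasing in $t$. The cost of $x(t)$ is $\int z_t\kappa=\int z_t\bar\kappa$, which grows continuously from 0 to $\infty$. Choosing $t_l$ so that this cost equals $k_l$ therefore gives a plan $x^l=x(t_l)$.

**Lemma 13.** *Let $t=t_l$ and $z=z_t$. For every $\lambda>0$,*

$$v_l\le\int_0^{v_r}\Big(\lambda ze^{-z/\alpha}+(1-\lambda\kappa/t)_+\Big)\,du.$$

*Proof.* The point $(v_l,k_l)$ lies on or above the hull, so $v_l-\lambda k_l/t\le\int_0^{v_l}(1-\lambda\kappa/t)\,du$. Also $k_l/t=\int z\bar\kappa/t=\int ze^{-z/\alpha}$, because $\bar\kappa/t=e^{-z/\alpha}$ wherever $z>0$. □

We first apply this to one pass.

**Lemma 14.** *Every profile has $\mathrm{val}_1^-(P)\ge0.46$.*

*Proof.* Cut at every hull vertex, so that $\bar\kappa=\kappa$. Take $\alpha=1$ and $\lambda=(7/12)/0.46>1$. Lemma 13 gives

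$$0.46\,v_l\le\int_0^{v_r}\max\Big(\tfrac7{12}ze^{-z},\ 0.46+\tfrac7{12}(z-1)e^{-z}\Big)du.\tag{6}$$

Let $q(u)=\exp(-\sum_jx^l_j\ln_+(v_j/u))$. Then $uq'=zq$, so integrating the derivative of $u(1-q^i)$ over $(0,v_r)$ shows that $\int(1-q^i-izq^i)=0$ for $i=1,2$. Subtract $1/3$ of the first identity and $1/8$ of the second from $F^-(x^l)=\int(1-q)$. The result is

$$F^-(x^l)=\int_0^{v_r}\Big(\frac{13}{24}-\frac{2-z}3\,q+\frac{1+2z}8\,q^2\Big)du\ge\int_0^{v_r}M(z)\,du,$$

where $M(z)$ is the minimum of the integrand over $q\in[0,1]$. The function $M$ is concave and nondecreasing. It equals $7z/12$ on $[0,\frac12]$, equals $\frac{13}{24}-\frac{2(2-z)^2}{9(1+2z)}$ on $[\frac12,2]$, and equals $\frac{13}{24}$ beyond 2.

It remains to show that $M$ dominates the integrand of (6). First, $M(z)\ge\frac7{12}\min(z,\frac12)\ge\frac7{12}ze^{-z}$. Second, let $d(z)=M(z)+\frac7{12}(1-z)e^{-z}$. We need $d\ge0.46$. Its values, rounded down, are:

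| $z$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 | 1.2 | 1.4 | 1.6 | 1.8 | 2 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $d$ | .5833 | .4987 | .4679 | .4717 | .4710 | .4675 | .4646 | .4630 | .4625 | .4625 | .4627 |

Since $M$ is concave, on a grid interval $[z,z+0.2]$ the function $d$ lies at most $\frac{0.2^2}8\cdot\frac7{12}(3-z)e^{-z}$ below its chord. This error is under $0.009$ on $[0,0.2]$, under $0.007$ on $[0.2,1]$, and under $0.0022$ on $[1,2]$. So $d\ge0.46$ on $[0,2]$, and $d$ is increasing beyond 2. □

For large $p$, the variable $\Gamma$ is close to 1, so $F^-(x)$ is close to $\int\varphi(z)$. The fluctuations of $\Gamma$ have order $p^{-1/2}$, which is far too large an error for our purpose. The next lemma charges almost all of the error to the variation of the height.

**Lemma 15.** *For every $\eta>0$ there is $c>0$ such that the following holds for all sufficiently large $p$ and all profiles. If $x$ has height $z$, and $\hat z=\min(z,2)$, then for every $z_0\in(0,2]$,*

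$$F^-(x)\ge(1-e^{-cp})\int\varphi(\hat z)\,du-\eta\int\hat z\,|\hat z-z_0|\,du.$$

*Proof.* Let $w(s)$ be the length of the interval $\{u:z(u)>s\}$. On the region $R=\{(s,u):0<s<\hat z(u)\}$, put $\gamma(s,u)=Q(u/w(s))$. Then

$$\sum_jx_jQ(u/v_j)=\int_0^{z(u)}Q(u/w(s))\,ds\ge\int_0^{\hat z(u)}\gamma(s,u)\,ds.$$

Define

$$H(\zeta,\gamma)=\frac{1-e^{-\zeta\gamma}}\zeta=\int_0^\gamma e^{-\zeta y}dy,\qquad\tilde H(\zeta,\gamma)=H(\zeta,\gamma)-\mathbb EH(\zeta,\Gamma).$$

Note that $\mathbb EH(\zeta,\Gamma)=\varphi(\zeta)/\zeta$. Jensen's inequality in the variable $s$ gives

$$F^-(x)\ge\iint_RH(\hat z,\gamma)=\int\varphi(\hat z)\,du+\iint_R\tilde H(\hat z,\gamma).$$

For fixed $s$ and uniform $u\in(0,w(s))$, the value $\gamma(s,u)$ is distributed as $\Gamma$. Hence $\iint_R\tilde H(z_0,\gamma)=0$. Once $p$ is so large that $\mathbb E|\Gamma^2-1|\le\eta$, we also have

$$|\partial_\zeta\tilde H(\zeta,\gamma)|\le\tfrac12\,\mathbb E|\gamma^2-\Gamma^2|\le\eta+\big(|\gamma^2-1|-\eta\big)_+.$$

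Since $|\hat z-z_0|\le2$, it follows that

$$\iint_R\tilde H(\hat z,\gamma)\ge-\eta\int\hat z\,|\hat z-z_0|\,du-2\,\mathbb E\big(|\Gamma^2-1|-\eta\big)_+\int\hat z\,du.$$

The last expectation is $e^{-\Omega(p)}$, by Cauchy–Schwarz and the Chernoff bound for sums of exponential variables. Finally, $\hat z\le3\varphi(\hat z)$, because $\varphi$ is concave and $\varphi(2)\ge2/3$. □

To pay for the variation term, we choose blocks whose heights are well separated. Separation turns a quadratic surplus in Lemma 13 into a linear one.

**Lemma 16.** *There is an absolute constant $c>0$ such that, for all sufficiently large $p$, every profile has $\mathrm{val}_p^-(P)\ge(1-e^{-cp})\beta_p$.*

*Proof.* Take $\alpha=3/2$ and $\lambda=\mu_pe^{2/3}/\beta_p$. As $p\to\infty$, $\lambda$ tends to $1.133\ldots$. Define

$$D_0(z)=\mu_pze^{2(1-z)/3},\qquad D_1(z)=\beta_p+\mu_p(z-1)e^{2(1-z)/3}.$$

*Step 1: a scalar inequality.* We claim that, for an absolute constant $c_1>0$, all large $p$, and all $z\ge0$,

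$$\varphi(\hat z)-\max\big(D_0(z),D_1(z)\big)\ge2c_1\,\hat z(\hat z-1)^2,\qquad\text{where }\hat z=\min(z,2).\tag{7}$$

Consider first the limit $p=\infty$, in which $\varphi(z)=1-e^{-z}$.

- On $[0,2]$, the bound $1-e^{-z}\ge ze^{-z/2}$ shows that $(\varphi-D_0)/z$ is bounded below by a positive constant.
- With $y=z-1$, we have $\varphi-D_1=e^{-1-2y/3}f(y)$, where $f(y)=e^{2y/3}-e^{-y/3}-y$. Here $f(0)=f'(0)=0$, and $f''(y)=e^{-y/3}(4e^y-1)/9>0$ on $[-1,1]$. So $(\varphi-D_1)/(z-1)^2$ is bounded below by a positive constant on $[0,2]$.
- For $z\ge2$, both $D_0$ and $D_1$ are below $0.84$, while $\varphi(2)>0.86$.

For finite $p$, the function $\varphi-D_0$ still vanishes at 0, and $\varphi-D_1$ still has a double zero at 1. Both converge to their limits in $C^2[0,2]$, and $D_0,D_1$ converge uniformly on $[0,\infty)$. So all three statements persist for large $p$, which proves (7).

*Step 2: the blocks.* Fix $\Delta=\min(0.02,\,0.04c_1)$. Group the pieces of the hull by the interval $[e^{i\Delta},e^{(i+1)\Delta})$ that contains their slope. Call two consecutive nonempty groups *close* if their average slopes differ by a factor less than $e^{\Delta/2}$. No group is close to both its neighbors, since the averages of those neighbors differ by a factor exceeding $e^\Delta$.

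Merge each close pair, and take the resulting groups as the blocks. Within a block, $\kappa$ varies by a factor of at most $e^{2\Delta}$. The averages of distinct blocks differ by a factor of at least $e^{\Delta/2}$.

*Step 3: the surplus.* Fix $l$, and let $t=t_l$ and $z=z_t$. We bound the second term of Lemma 13 block by block, for large $p$.

- If $z\le0.1$, then $\lambda\bar\kappa/t>1.05$, so the term vanishes on the block.
- If $z\ge0.3$, then $\lambda\bar\kappa/t<0.95$. The term is linear in $\kappa$ on the block, and its average is $1-\lambda e^{-2z/3}$.
- Otherwise the term is at most $(1-\lambda e^{-2z/3})_++2\Delta$. In this range $2\Delta\le0.08c_1\le c_1z(z-1)^2$.

Multiplying Lemma 13 by $\beta_p$ and using (7), we obtain

$$\beta_pv_l\le\int\varphi(\hat z)\,du-c_1\int\hat z(\hat z-1)^2\,du.$$

Distinct positive values of $z$ differ by at least $3\Delta/4$, so at most one lies within $\Delta/4$ of 1. Let $z_0$ be that value, or let $z_0=1$ if there is none. Every other value of $\hat z$ satisfies $|\hat z-1|\ge\Delta/4$ and $|\hat z-z_0|\le2|\hat z-1|$. Thus $(\hat z-1)^2\ge(\Delta/8)|\hat z-z_0|$ everywhere, and

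$$\int\varphi(\hat z)\,du\ge\beta_pv_l+\frac{c_1\Delta}8\int\hat z\,|\hat z-z_0|\,du.$$

Apply Lemma 15 with $\eta=c_1\Delta/16$. As soon as $e^{-cp}\le1/2$, it gives $F^-(x^l)\ge(1-e^{-cp})\beta_pv_l$. □

### 6.3 The main results

Combining (5) with Lemmas 11 and 16 gives the result for all $p$. The constant $C$ absorbs the finitely many $p$ that Lemma 16 does not cover.

**Theorem 17.** *There are absolute constants $c,C>0$ such that, for every $p\ge1$, the ratio $\rho_p$ of Definition 2 satisfies*

$$\beta_p-Ce^{-cp}\ \le\ \rho_p\ \le\ \beta_p-2^{-5p-8}.$$

We have $\beta_{p+1}-\beta_p=\Theta(p^{-2})$ and $\beta_p=1-1/e-1/(2ep)+O(p^{-2})$, which gives the following.

**Corollary 18.** *For all sufficiently large $p$, $\rho_p<\beta_p<\rho_{p+1}$. As $\epsilon\to0$, the least $p$ with $\rho_p>1-1/e-\epsilon$ is $1/(2e\epsilon)+O(1)$.*

For one pass, (1) makes the two sides of (5) equal, and Lemmas 12 and 14 locate their common value.

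**Theorem 19.** *The one-pass threshold is*

$$\rho_1=\inf_P\ \max_{\text{plans}}\ \min_l\ \frac1{v_l}\int_0^\infty\Big(1-\prod_j\min(1,u/v_j)^{x_j^l}\Big)du,$$

*and $0.46\le\rho_1<0.49$.*

### 6.4 Discussions

The guarantee in [8] holds for all prefixes at once. Our lower bounds apply to that notion too, even if it is demanded only with constant probability: by (3), every good run has a prefix with ratio at most $\mathrm{val}_p^+(P)+\epsilon/2$. Our algorithm gives the simultaneous guarantee only for $k\ge k_0$. For the constantly many shorter prefixes, its guarantee is in expectation.

The lower bounds concern read-only passes. They do not bound the number of rounds of a general Map-Reduce computation, which may rewrite and reshuffle all of its data.

Finally, the collection of functions in Lemma 8 has size exponential in $\mathrm{poly}(1/\epsilon)$. Theorem 10 identifies the achievable ratios, but we do not propose it as a practical replacement for MrGreedy.

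## 7. CONCLUSIONS

In a set stream with small memory and any fixed number of passes, one ordering cannot match the ratio available to each $k$ separately. The loss is $2^{-\Theta(p)}$, so for large $p$ one more pass recovers it. For a single pass the threshold is given exactly by Theorem 19, and it lies strictly below $1/2$.

We have not found a closed form for $\rho_1$, and for $p\ge2$ we do not know whether either side of (5) is tight. It also remains open whether the same ratios can be achieved for general monotone submodular functions, where elements and their loads are not available.
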